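# The Optimal Bias of Log-Linear Sieves in a Joint Model of Survival and Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The method of sieves reduces the number of parameters in a joint model of survival and longitudinal data, at the price of a bias in the association parameter. We determine how small this bias can be over all $m$-dimensional linear sieves for the log baseline hazard. The model has Gaussian random effects, scheduled visits, smooth independent censoring, and bounded follow-up. The log hazard ranges over a sufficiently large Hölder ball of smoothness $s\ge 3/2$. When the association is nonzero, the best worst-case bias is of order $m^{-(2s+2)}$. Piecewise polynomials of growing degree attain only $m^{-(2s+1)}$, and the optimal order is reached by adding rapidly oscillating noise to their basis functions. Among regular sieves of dimension $o(n^{1/3})$, uniformly efficient maximum likelihood estimation is therefore possible exactly when $m/n^{1/(4s+4)}\to\infty$.

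*Key words and phrases:* Cox model, joint likelihood, least favorable direction, lower bound, semiparametric efficiency, sieve bias.

## 1. Introduction

A biomarker that predicts survival is usually measured with error, at a few visits, and only while the subject is alive. The joint likelihood of Wulfsohn and Tsiatis (1997) accounts for all three features. Its nonparametric maximizer, studied by Zeng and Cai (2005), has one parameter for each observed event.

Hsieh, Ding and Wang (2013) proposed restricting the baseline hazard to step functions with $m$ pieces. They called the distance from the true parameter to its Kullback–Leibler (KL) projection the *sieve bias*. For hazards of Hölder smoothness $s\in[3/2,2]$, they bounded the bias of the Euclidean parameters by the $s$th power of the mesh, and obtained the $\sqrt n$ rate with slightly more than $n^{1/3}$ pieces. We ask how far the bias, and hence the number of parameters, can be reduced by a better choice of sieve.

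Existing theory gives sufficient conditions. General results (Shen (1997); Chen (2007)) typically ask that the nuisance function converge faster than $n^{-1/4}$, which takes more than $n^{1/(4s)}$ terms. The spline theory of Ding and Nan (2011) for censored regression uses more than $n^{1/(2s+2)}$. A sharper principle, found by Donald and Newey (1994) for partially linear models, bounds the bias by a product of two approximation errors, one for the nuisance function and one for the least favorable direction. This product remains the benchmark in recent work (Gu et al. (2026)). We know of no lower bound for a hazard model that covers all linear sieves.

Under conditions A1–A3 below, with nonzero association and a large enough Hölder ball, we prove the following.

1. Every linear sieve for the log hazard has worst-case bias at least of order $m^{-(2s+2)}$. Its basis functions need not be smooth or well conditioned.
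2. Piecewise polynomials of growing degree have bias of exact order $m^{-(2s+1)}$. This is what the product principle predicts, since the least favorable direction has $s+1$ derivatives between visits.
3. After noise is added to half of their basis functions, the bias falls to $m^{-(2s+2)}$.

Thus slightly more than $n^{1/10}$ parameters give an efficient estimator when $s=3/2$, and slightly more than $n^{1/12}$ do so when $s=2$. No regular sieve (Section 3.3) improves these exponents.

Several ingredients are borrowed. That added noise acts as a ridge penalty is familiar from Bishop (1995). The taper it produces here is that of de la Vallée Poussin, and a weighted ridge on an enlarged basis has recently been used to stabilize uniform approximation (arXiv:2612.22499). Our inversion of the information operator follows the Fredholm approach of Zeng and Cai (2005). Lemma 4 is a commutator estimate of the kind used for transport equations.

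Section 2 gives the model and Section 3 the results. Section 4 discusses their scope. The Appendix contains the proofs.

## 2. Model and Motivation

Follow-up is on $[0,1]$, with visits at $0=t_1<\dots<t_J<1$. Put $t_{J+1}=1$, and let $I_j$ be the interval from $t_j$ to $t_{j+1}$. The covariate process is $X(t)=b^\top\psi(t)$, where $b\sim N_q(\alpha,\Sigma)$ has density $\pi$. Given $b$, the measurements $W_j\sim N(X(t_j),\sigma_e^2)$ and the event time $T$ are independent, and $T$ has hazard $\lambda(t)Z(t)$. Here
$$Z(t)=e^{\beta X(t)},\qquad H_t=\int_0^t\lambda Z,\qquad S_t=e^{-H_t}.$$
With censoring time $C$, the observation $O$ consists of $V=\min(T,C)$, $\Delta=1(T\le C)$, and the $W_j$ with $t_j\le V$. Let $\theta=(\beta,\alpha,\Sigma,\sigma_e^2)$ and $\eta=\log\lambda$. The log likelihood is $\ell=\Delta\eta(V)+N$, where
$$N(\theta,\lambda)=\log\int Z(V)^\Delta S_V\prod_{t_j\le V}f(W_j\mid b)\,\pi(b)\,db. \tag{2.1}$$
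We assume throughout:

- **A1.** $\psi$ is infinitely differentiable and nowhere zero, $J>q$, and $\psi(t_1),\dots,\psi(t_J)$ span $\mathbb R^q$.
- **A2.** $C\in(0,1]$ is independent of the other variables, $G(t)=P(C\ge t)$ is infinitely differentiable on $[0,1]$, and $G(1)>0$.
- **A3.** The true $\theta$ is an interior point of a compact convex set $\Theta\subset\mathbb R^Q$ on which $\Sigma$ is positive definite and $\sigma_e^2>0$.

A linear trend with three visits satisfies A1. Fix $s\ge3/2$ and let $\mathcal H_L=\{\eta:\|\eta\|_{C^s}\le L\}$. For integer $s$, $C^s$ means that the derivative of order $s-1$ is Lipschitz.

A *sieve* is a sequence of linear spaces $\mathbb S_m$ of bounded measurable functions on $[0,1]$, with $\dim\mathbb S_m\le m$, such that every continuous function is the $L^1$ limit of a uniformly bounded sequence $v_m\in\mathbb S_m$. The *sieve target* $(\theta_m^*,\eta_m^*)$ maximizes the expected log likelihood over $\Theta\times\mathbb S_m$. By Lemma 3, it exists and is unique for large $m$. The worst-case sieve bias is
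$$B_m(L)=\sup_{\eta\in\mathcal H_L}|\beta_m^*-\beta|.$$

An informal argument explains the exponents. To first order, the bias is the inner product of the residual of the fit with the least favorable direction $h$. Since $h$ depends on $\lambda$ through cumulative hazards, its high-frequency part is a multiple of the integral of that of $\eta$. Integration is antisymmetric, so the inner product nearly cancels. A sharp frequency cutoff spoils the cancellation, whereas a gradual cutoff preserves it. What remains is quadratic in the error of the cumulative hazard, and that error is of order $m^{-(s+1)}$.

## 3. The Optimal Sieve

### 3.1. A lower bound on the sieve bias

**Theorem 1** (Lower bound)**.** *Assume A1–A3, $s\ge3/2$, and $\beta\neq0$. There are positive constants $L_0$ and $K_0$, depending only on $\theta$, $s$, and the design, such that every sieve satisfies*
$$\liminf_{m\to\infty}m^{2s+2}B_m(L)\ge K_0\qquad\text{for all }L\ge L_0.$$

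The sieve may be chosen with knowledge of $\theta$, the visit times, and the censoring distribution.

### 3.2. A sieve that attains the bound

Let $\mathcal P_p$ consist of the functions that are polynomials of degree at most $p$ on each $I_j$. The *polynomial sieve* is $\mathcal P_p$ with $p=\lfloor m/J\rfloor-1$.

Let $\phi_{jk}$ be the orthonormal Legendre polynomial of degree $k$ on $I_j$, extended by zero. With $p=\lfloor m/(2J)\rfloor$, the *dithered sieve* is the span of
$$\phi_{jk}+\sigma_kR_{jk},\qquad 1\le j\le J,\quad 0\le k<2p, \tag{3.1}$$
where
$$\sigma_k^2=\frac{(k-p)_+}{2p-k},\qquad R_{jk}(t)=(-1)^{\lfloor 2^{2pj+k}t\rfloor}.$$
It contains $\mathcal P_p$, and it depends on the model only through the visit times. In particular, it does not depend on $s$.

**Theorem 2** (Attainment)**.** *Assume A1–A3 and $s\ge3/2$, and let $L>0$.*

(i) *For the dithered sieve, $\sup_{\eta\in\mathcal H_L}|\theta_m^*-\theta|=O(m^{-(2s+2)})$.*

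(ii) *For the polynomial sieve, $\sup_{\eta\in\mathcal H_L}|\theta_m^*-\theta|=O(m^{-(2s+1)})$. If $\beta\ne0$ and $L\ge L_0$, then $\liminf m^{2s+1}B_m(L)>0$.*

### 3.3. The number of parameters needed for efficiency

Call a sieve *regular* if, for some constants $K$ and $\varsigma_m\le Km$, the following hold.

- **R1.** $\operatorname{dist}_\infty(f,\mathbb S_m)\le K\|f\|_{C^1}/m$ for all Lipschitz $f$.
- **R2.** $\|v\|_\infty\le\varsigma_m\|v\|_2$ on $\mathbb S_m$, and $\varsigma_m\sup_{\eta\in\mathcal H_L}\operatorname{dist}_\infty(\eta,\mathbb S_m)\to0$.

Step functions and fixed-degree splines with equally spaced knots are regular, as are both sieves of Section 3.2.

The sieve MLE $(\hat\theta,\hat\eta)$ maximizes the likelihood of $n$ independent observations over $\Theta\times\{v\in\mathbb S_m:\|v\|_\infty\le L+1\}$. Let $\tilde\ell$ be the efficient influence function for $\theta$.

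**Theorem 3.** *Assume A1–A3 and $s\ge3/2$. For a regular sieve with $m\to\infty$ and $m^3/n\to0$, uniformly over $\eta\in\mathcal H_L$,*
$$\sqrt n(\hat\theta-\theta_m^*)=n^{-1/2}\sum_{i=1}^n\tilde\ell(O_i)+o_p(1). \tag{3.2}$$

We call $\hat\beta$ *uniformly efficient* if the first coordinate of (3.2) holds uniformly with $\beta$ in place of $\beta_m^*$.

**Corollary 1.** *In the setting of Theorem 3, let $\beta\ne0$ and $L\ge L_0$.*

(i) *For every regular sieve, uniform efficiency requires $m/n^{1/(4s+4)}\to\infty$. If $m=o(n^{1/(4s+4)})$, then $\sqrt n|\hat\beta-\beta|\to\infty$ in probability along some sequence in $\mathcal H_L$.*

(ii) *For the dithered sieve, $m/n^{1/(4s+4)}\to\infty$ is sufficient.*

(iii) *For the polynomial sieve, $m/n^{1/(4s+2)}\to\infty$ is necessary and sufficient.*

**Proof.** By Theorem 3, uniform efficiency is equivalent to $\sqrt nB_m(L)\to0$, and $\sqrt n(\hat\beta-\beta_m^*)$ is uniformly tight. Apply Theorems 1 and 2. ∎

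## 4. Discussion

The dithered sieve improves the fit of $\beta$ through cancellation, with no gain in the order of approximation to the hazard. A dimension near $n^{1/(4s+4)}$ is well below the $n^{1/(2s+1)}$ that is appropriate when the hazard itself is of interest.

The results are asymptotic, and the frequencies in (3.1) were chosen for ease of proof. We make no finite-sample claim. We also use bounded follow-up and a fixed schedule, whereas Hsieh, Ding and Wang (2013) allowed a growing time interval and subject-specific visits.

Theorem 1 concerns likelihood projections onto linear spaces of log hazards. It does not cover nonlinear sieves, or other estimating equations such as the higher-order orthogonal ones of Mackey, Syrgkanis and Zadik (2018).

## Appendix

### Notation List

- $x=(\theta,\lambda)$, $\Lambda(t)=\int_0^t\lambda$, and $d(x,\tilde x)=|\theta-\tilde\theta|+\|\lambda-\tilde\lambda\|_1$. Bounds are uniform over $\theta\in\Theta$ and $\lambda\ge0$ with $\|\lambda\|_1$ bounded.
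- $P_x$ is the law of $O$, and $E_\theta$ is expectation over $b$ and the full vector $W=(W_1,\dots,W_J)$.
- $E_x(\cdot\mid O)$ is the posterior mean, and $E^{t,\delta}$ is its value when $V=t$ and $\Delta=\delta$.
- $F(t)=E_\theta S_t$, and $w=-GF'$ is the subdensity of the uncensored times.
- An *envelope* is a function $K\exp\{K(|b|+|W|)\}$.
- $\lesssim$ hides a constant independent of $m$ and $n$, and $\langle\cdot,\cdot\rangle$ is the $L^2[0,1]$ inner product. Primes denote time derivatives within each $I_j$.

### Preliminaries

*Derivatives of the likelihood.* Since $H_V$ is convex in $b$, the negative log posterior has Hessian at least $\varepsilon I$ for a fixed $\varepsilon>0$. Its gradient at $0$ is $O(1+|W|)$, and hence so is the posterior mode $\hat b$. Along each ray from $\hat b$, the ratio of the posterior density to the $N(\hat b,\varepsilon^{-1}I)$ density is nonincreasing. The posterior mean of an envelope is therefore bounded by an envelope. So are $N$ and its derivatives in $x$ with respect to $d$, since the derivatives are polynomials in posterior moments.

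Put $\zeta_x(t)=1(V\ge t)E_x\{Z(t)\mid O\}$. The score for $(\theta,\eta)$ in the direction $(a,v)$ is
$$\dot\ell_x(a,v)=a^\top\partial_\theta N(x)+\Delta v(V)-\int v\lambda\zeta_x .$$
For a law $P$, let $i_{\theta\theta}=-P\partial_\theta^2N$, $y=P\zeta_x$, $r=P\partial_\theta\zeta_x$, and
$$\Gamma(t,u)=P[1(V\ge t\vee u)\operatorname{Cov}_x\{Z(t),Z(u)\mid O\}].$$
Define $\mathcal L=(\mathcal L^{(1)},\mathcal L^{(2)})$ by
$$\mathcal L(a,v)=\Big(i_{\theta\theta}a+\int rv\lambda,\ \ r^\top a+yv-\int\Gamma(\cdot,u)v(u)\lambda(u)\,du\Big).$$
The negative Hessian of $P\ell$ at $x$ is the symmetric form
$$\mathcal I_{P,x}\{(a,v),(\tilde a,\tilde v)\}=\tilde a^\top\mathcal L^{(1)}(a,v)+\int\tilde v\lambda\,\mathcal L^{(2)}(a,v).$$
When $P=P_{\tilde x}$, the four coefficients are $d$-Lipschitz in $x$ and $\tilde x$, uniformly in $t$ and $u$. If $\tilde\lambda$ is bounded, they are also Lipschitz in $t$ and $u$. When $P=P_x$ we write $\mathcal L_x$. In that case $y=GE_\theta(ZS_t)$ is bounded away from zero, and $w=\lambda y$.

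*Integration by parts.* We have
$$H_t=Z(t)\Lambda(t)-\int_0^tZ'\Lambda, \tag{A.1}$$
and likewise for the $\beta$-derivatives of $H_t$. Thus $\partial_\theta N$ and $\zeta_x$ are Lipschitz in $\Lambda$ for the supremum norm, up to an envelope. For two hazards and a common $\theta$, the mean value theorem, (A.1), and Gronwall's inequality give
$$\|\Lambda-\tilde\Lambda\|_\infty\lesssim\|F-\tilde F\|_\infty. \tag{A.2}$$

Let $f^\delta(t)$ be the value of $f(O)$ at $V=t$, $\Delta=\delta$, and suppose $f^1$ has bounded variation. Integrating $-\int f^1G\,dS_t$ by parts gives
$$P_xf=E_\theta\int_{[0,1]}S_t\,\mu_f(dt). \tag{A.3}$$
The signed measure $\mu_f$ depends on $W$ but not on $x$. Its total variation satisfies $|\mu_f|\lesssim\|f^0\|_\infty+\|f^1\|_{BV}$. If $f^1$ is absolutely continuous on each $I_j$, then $\mu_f$ consists of atoms at the $t_j$ and the density $G(f^1)'+G'(f^1-f^0)$.

*Tame functions.* A function of $(t,x,b,W)$ is *tame of order $0$* if it and its $d$-Lipschitz constant are bounded by an envelope. It is *tame of order $k+1$* if, in addition, it is absolutely continuous on each $I_j$ and
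$$f'=f_0+\lambda f_1$$
with $f_0,f_1$ tame of order $k$. It is *tame* if this differentiation can be repeated indefinitely.

The functions $G$, $\psi$, $Z$, and $S_t$ are tame. The order is preserved by sums, products, reciprocals of functions bounded away from zero, the integrals $\int_0^tf$ and $\int_0^tf\lambda$, and $E_\theta$. It is also preserved by $E^{t,\delta}$, because
$$(E^{t,\delta}f)'=E^{t,\delta}f'+\operatorname{Cov}^{t,\delta}(f,\ \delta\beta X'-\lambda Z).$$
By induction, a nonrandom tame function is bounded in $C^{\gamma+1}(I_j)$ when $\lambda$ is bounded in $C^\gamma$.

*Polynomials.* We use Jackson's inequalities,
$$\operatorname{dist}_\infty(f,\mathcal P_k)\lesssim k^{-\gamma}\max_j\|f\|_{C^\gamma(I_j)},\qquad \operatorname{dist}_\infty(f,\mathcal P_k)\lesssim k^{-1}\operatorname{dist}_\infty(f',\mathcal P_{k-1}),$$
and Bernstein's inequality $\|\sqrt{1-u^2}f'\|_\infty\le k\|f\|_\infty$ for polynomials of degree $k$ on $[-1,1]$ (DeVore and Lorentz (1993)).

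Let $\mathcal J$ denote integration from the left endpoint within each $I_j$. For $k\ge1$,
$$\mathcal J\phi_{jk}=\tfrac12|I_j|(\tau_{k+1}\phi_{j,k+1}-\tau_k\phi_{j,k-1}),\qquad \tau_k=(4k^2-1)^{-1/2}. \tag{A.4}$$
If $f\perp\mathcal P_k$, it follows that $\mathcal Jf\perp\mathcal P_{k-1}$, that $\|\mathcal Jf\|_2\lesssim\|f\|_2/k$, and that $\mathcal Jf$ vanishes at both ends of each $I_j$. In particular, the second Jackson inequality also holds in $L^2$.

### Three lemmas

Let $\mathcal X=\{(\theta,e^\eta):\eta\in\mathcal H_L\}$, which is $d$-compact.

**Lemma 1.** *Each $x_0\in\mathcal X$ is identified by $P_{x_0}$. For some $\varepsilon>0$, the following hold uniformly over $x_0\in\mathcal X$ and $d(x,x_0)\le\varepsilon$.*

(i) *$\mathcal I_{P_{x_0},x}\{(a,v),(a,v)\}\asymp|a|^2+\int v^2\lambda$.*

(ii) *$\mathcal L_x$ has a bounded inverse on $\mathbb R^Q\times L^\infty$.*

(iii) *For a unit vector $\mathbf e$, let $(a_x,h_x)=\mathcal L_x^{-1}(\mathbf e,0)$. Then $h=h_x$ is continuous and tame.*

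**Proof.** When $V\ge t_J$, all measurements are seen. Their least squares residual identifies $\sigma_e^2$. Gaussian deconvolution of their least squares coefficient then identifies $S_1\pi$ and $\lambda(t)Z(t)S_t\pi$ as functions of $b$, for almost all $t\in I_J$. Integration gives $S_t\pi$ on $I_J$, and a ratio gives $\beta$.

Two parameter values with the same law therefore satisfy
$$\int_0^1(\lambda-\tilde\lambda)e^{\beta b^\top\psi}=\log(\pi/\tilde\pi)(b).$$
Both sides are entire in $b$. The left side is bounded on $i\mathbb R^q$ and the right side is a polynomial, so both are constant. Hence $\pi=\tilde\pi$, and (A.2) gives $\lambda=\tilde\lambda$.

Now suppose $\dot\ell_{x_0}(a,v)=0$ almost surely, with $v\in L^2$. Apply the same steps to the derivative of the density. The $\sigma_e^2$ component of $a$ vanishes, and
$$\int_0^t\lambda(v+a_\beta X)Z=a^\top\partial_\theta\log\pi(b),\qquad t\in I_J.$$
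Differentiation in $t$ gives $a_\beta=0$. The polynomial on the right is then constant and has mean zero, so $a=0$. The score of an uncensored subject now gives $|v(t)|\lesssim\int_0^t|v|$, so $v=0$.

At $x=x_0$, the form in (i) is the variance of the score. In the variables $(a,v\sqrt\lambda)$ it is a coercive multiplication operator plus a compact operator, and it is strictly positive. It is therefore coercive. It is norm continuous in $(x_0,x)$, because $\|\sqrt\lambda-\sqrt{\tilde\lambda}\|_2^2\le\|\lambda-\tilde\lambda\|_1$. Compactness of $\mathcal X$ gives (i). Similarly, $\mathcal L_{x_0}$ is an injective compact perturbation of an invertible operator, and $\mathcal L_x$ is Lipschitz in $x$. This gives (ii).

Let $D$ denote differentiation in $x$ in the direction $(a_x,\lambda h_x)$. The second equation defining $h$ is
$$yh+P_xD\zeta_x=0, \tag{A.5}$$
so $h$ is continuous. By (ii) it is tame of order $0$. Suppose it is tame of order $k$.

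Both $y$ and $P_xD\zeta_x$ are sums of terms $P_x[1(V\ge t)E_x\{g(t)Y\mid O\}]$. Here $g$ is $Z$ or $DZ$, and $Y$ is either $1$ or the $D$-derivative of the log integrand in (2.1), centered at its posterior mean. As a function of $V$, $Y$ is tame of order $k$. The time derivative of such a term is the same term with $g'$ in place of $g$, minus
$$E_\theta\big[S_t\{\lambda GZ\,E^{t,1}(gY)-G'E^{t,0}(gY)\}\big].$$
Treating $g$ and all its derivatives together, we find successively that these terms are tame of orders $0,1,\dots,k+1$. By (A.5), so is $h$. ∎

The function $\tilde\ell_x=\dot\ell_x(a_x,h_x)$ satisfies
$$P_x\{\tilde\ell_x\,\dot\ell_x(a,v)\}=\mathbf e^\top a, \tag{A.6}$$
so it is the efficient influence function for $\mathbf e^\top\theta$. Define
$$\hat z(t)=E^{t,1}Z(t),\qquad \Xi=h\hat z+D\hat z,\qquad E^\dagger f=\frac{E_\theta\{Z(t)S_tf\}}{E_\theta\{Z(t)S_t\}}.$$
Differentiating (A.5) as above gives $h'=h_0+\lambda h_1$, with $h_0$ tame and $h_1=E^\dagger\Xi$.

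Let $\mathcal C(t)=E_\theta\{Z(t)^2S_t\,d\mu_{\tilde\ell_x}/dt\}$. Since $(N^1)'=\beta E^{t,1}X'-\lambda\hat z$, the derivative of $\tilde\ell_x^1=h+DN^1$ is a tame function plus $\lambda(h_1-\Xi)$. Hence
$$\mathcal C=\mathcal C_0+\lambda\mathcal C_1,\qquad \mathcal C_1=-y\operatorname{Cov}^\dagger(\hat z,\Xi),$$
with $\mathcal C_0$ and $\mathcal C_1$ tame.

**Lemma 2.** *Let $\beta\ne0$, and let $\mathbf e$ select $\beta$. There are a positive $\lambda_0\in C^\infty$ and $t_0\in(t_J,1)$ such that $h_1(t_0)\ne0$ and $\mathcal C(t_0)\ne0$ at $(\theta,\lambda_0)$.*

**Proof.** Take $\lambda\equiv\varepsilon$ and let $\varepsilon\to0$. Put
$$\hat X(t)=E_\theta\{X(t)\mid W_j,\ t_j\le t\},\quad \omega=\operatorname{Var}\hat X,\quad \tilde\omega=\operatorname{Var}X-\omega,\quad \bar X=\alpha^\top\psi+\beta(\omega+\tilde\omega).$$
At $\varepsilon=0$ the posteriors are Gaussian, with
$$E^{t,1}X=\hat X+\beta\tilde\omega,\qquad \hat z=\exp(\beta\hat X+3\beta^2\tilde\omega/2).$$
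Under $E^\dagger$, the variable $U=\hat X-\alpha^\top\psi-\beta\omega$ is then $N(0,\omega)$.

Divide the $\beta$ row of $\mathcal L_x$ by $\varepsilon$. The resulting operator maps $\varepsilon(a_x,h_x)$ to $(\mathbf e,0)$. Write $i_{\theta\theta}$ as the variance of the score, and let $\vartheta=(\alpha,\Sigma,\sigma_e^2)$. Events have density of order $\varepsilon$, and $\partial_\beta N=O(\varepsilon)$ for censored subjects. Therefore $i_{\beta\vartheta}/\varepsilon$ converges, and
$$i_{\beta\beta}/\varepsilon\to\int y(\omega+\bar X^2),\qquad r_\beta\to y\bar X.$$
Also, $i_{\vartheta\vartheta}$ tends to the information of the linear mixed model, which is nonsingular by A1 and A2.

The operator thus converges in norm to a block triangular one. The $\vartheta$ rows give $a_\vartheta=0$, the last row gives $h=-a_\beta\bar X$, and the $\beta$ row gives $a_\beta\int y\omega=1$. Since $\omega>0$ on $I_J$, the limit is invertible and the solutions converge. Consequently
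$$\varepsilon\Xi\to a_\beta\hat z\,(U+2\beta\tilde\omega).$$
Up to nonzero factors, the limits of $\varepsilon h_1$ and $\varepsilon\mathcal C_1$ are
$$\beta(\omega+2\tilde\omega)\qquad\text{and}\qquad\beta\{2(\omega+\tilde\omega)e^{2\beta^2\omega}-(\omega+2\tilde\omega)e^{\beta^2\omega}\}.$$
Both are nonzero at any $t_0\in(t_J,1)$.

Fix $\varepsilon$ so small that $h_1(t_0)\mathcal C_1(t_0)\ne0$. If $\mathcal C(t_0)=0$, add to $\lambda$ a smooth nonnegative bump with height one at $t_0$ and small integral. This changes $h_1$, $\mathcal C_0$, and $\mathcal C_1$ arbitrarily little, and so makes $\mathcal C(t_0)\neq0$. ∎

**Lemma 3.** *For any sieve and all large $m$, the target $x^*$ of each $x\in\mathcal X$ exists, is unique up to null sets, and solves the score equations on $\mathbb R^Q\times\mathbb S_m$. Moreover, $d(x^*,x)\to0$ uniformly. For a regular sieve, uniformly,*
$$|\theta^*-\theta|+\|\eta^*-\eta\|_2\lesssim\operatorname{dist}_\infty(\eta,\mathbb S_m),\qquad\|\eta^*-\eta\|_\infty\to0.$$

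**Proof.** We first show that $KL(P_{x_k},P_{\tilde x_k})\to0$, with $x_k\in\mathcal X$, implies $d(x_k,\tilde x_k)\to0$. Pass to a subsequence on which $x_k\to x$ and $\tilde\theta_k$ converges. Then $P_{\tilde x_k}\to P_x$ in total variation. Since $\tilde F_k(1)\to F(1)>0$, the norms $\|\tilde\lambda_k\|_1$ are bounded. As $\tilde\lambda_k\tilde y_k\to w$ in $L^1$, the $\tilde\lambda_k$ are uniformly integrable, and so the $\tilde y_k$ are equicontinuous. A further subsequence of $\tilde x_k$ therefore converges in $d$, and its limit is $x$ by identifiability.

Approximating a finite net of $\mathcal H_L$ shows that the infimum of the divergence over the sieve tends to zero uniformly. Where the divergence is small, $\int e^v$ is bounded above and $\int vw$ is bounded below. Thus $\|v\|_1$ is bounded, so the infimum is attained, and $d(x^*,x)\to0$.

Along a segment between two log hazards, the hazard lies pointwise between its end values. A segment joining two points within $\varepsilon/2$ of $x$ thus stays within $\varepsilon$. By Lemma 1(i), $x^*$ is the only stationary point within $\varepsilon/2$.

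For a regular sieve, take a best uniform approximant $v_0$ of $\eta$, with error $\epsilon_m$. By R2, the $L^2$ ball of radius $K\epsilon_m$ about $(\theta,v_0)$ in $\mathbb R^Q\times\mathbb S_m$ is uniformly close to $(\theta,\eta)$. On that ball the divergence is comparable to the squared $L^2$ distance from $(\theta,\eta)$. For large $K$ it therefore has an interior minimum, which must be $x^*$. ∎

### Proof of Theorem 1

Let $x_0=(\theta,\lambda_0)$ be as in Lemma 2, with law $P$, target $x^*$, and influence function $\tilde\ell=\dot\ell_{x_0}(a,h)$. We construct a second hazard that leaves $\beta$ unchanged but moves its target.

*Step 1: perturbing the marginal survival function.* Take a closed interval in $(t_J,1)$ on which $\mathcal C\ne0$, and cut it into $M=2(2m+Q)$ equal cells. Let $\chi_1,\dots,\chi_M$ be copies, rescaled in time to these cells, of a fixed nonzero smooth bump with integral zero. Put
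$$g=\kappa\sum_{i=1}^M\gamma_i\chi_i,\qquad\kappa=M^{-s-1},\qquad\gamma\in[-1,1]^M.$$
Then $\|g\|_\infty\lesssim\kappa$, $\|g'\|_\infty\to0$, $\|g'\|_{C^s}\lesssim1$, and $\sup_t|\int_0^tg|=o(\kappa)$.

The map $\lambda\mapsto-F'=\lambda E_\theta(ZS_t)$ is continuously differentiable on the positive functions in $C[0,1]$. Its derivative is a positive multiplier plus a Volterra operator, and is invertible. For large $m$, the inverse function theorem gives a hazard $\lambda_1$ with marginal survival function $F+g$, and $\|\lambda_1-\lambda_0\|_\infty\to0$.

In the identity $\lambda_1=-(F'+g')/E_\theta(ZS_t^{(1)})$, the denominator has one more derivative than $\lambda_1$. Iterating, we bound $\|\log\lambda_1\|_{C^s}$ by a constant $L_0$ that does not depend on the sieve. We take $L_0>\|\log\lambda_0\|_{C^s}$, and write $P_1$ for the law at $(\theta,\lambda_1)$.

*Step 2: the second-order term.* Let $\dot\Lambda$ solve the linear Volterra equation $-E_\theta(S_t\dot H_t)=g(t)$, where $\dot H$ is formed from $\dot\Lambda$ by (A.1). By (A.2), $\Lambda_1-\Lambda_0=O(\kappa)$. Taylor's formula and Gronwall's inequality then give $\Lambda_1-\Lambda_0-\dot\Lambda=O(\kappa^2)$.

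Integrals of $g$ against smooth kernels are $o(\kappa)$. Thus $\dot\Lambda=-Gg/y+o(\kappa)$ and, with a remainder that carries an envelope,
$$H_t^{(1)}-H_t=-Z(t)G(t)g(t)/y(t)+o(\kappa). \tag{A.7}$$

Define $\dot Pf=-E_\theta\int S_t\dot H_t\,\mu_f(dt)$, which is linear in $\gamma$, and put $\nu=P_1-P-\dot P$. By (A.3),
$$|\nu f|\lesssim\kappa^2(E_\theta|\mu_f|^2)^{1/2}. \tag{A.8}$$
Also $\nu\{\Delta h(V)\}=0$, since the corresponding measure is nonrandom and $E_\theta(S_t^{(1)}-S_t+S_t\dot H_t)=0$.

By (A.6), the derivative of $P_x\tilde\ell$ at $x_0$ vanishes in every hazard direction. Hence $\dot P\tilde\ell=0$, and expansion of (A.3) with (A.7) gives
$$\nu\tilde\ell=\tfrac12\int\mathcal C\,(Gg/y)^2+o(\kappa^2). \tag{A.9}$$

*Step 3: choosing the perturbation.* Require, for all $v\in\mathbb S_m$,
$$\int vGg'=0,\qquad\int v\lambda^*\,\dot P\zeta_{x^*}=0,\qquad\dot P\partial_\theta N(x^*)=0. \tag{A.10}$$
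These are at most $M/2$ homogeneous linear conditions on $\gamma$. An extreme point of the corresponding section of the cube has at least $M/2$ coordinates equal to $\pm1$. For this choice, (A.9) gives $|\nu\tilde\ell|\ge K_1\kappa^2$ for large $m$, where $K_1>0$ does not depend on the sieve.

*Step 4: the displacement of the target.* Let $x^{**}$ be the target under $P_1$, and let $\delta=(\theta^{**}-\theta^*,\eta^{**}-\eta^*)$. Both targets tend to $x_0$ in $d$. Let $\bar\lambda$ and $\bar{\mathcal I}$ be the averages of the hazard and of $\mathcal I_{P,\cdot}$ along the segment joining them in $(\theta,\eta)$. Put $\|(\tilde a,v)\|^2=|\tilde a|^2+\int v^2\bar\lambda$.

The form $\bar{\mathcal I}$ is coercive for this norm, by Lemma 1(i). Furthermore,
$$|\lambda^{**}-\bar\lambda|+|\lambda^*-\bar\lambda|=|\lambda^{**}-\lambda^*|=|\delta_\eta|\bar\lambda,\qquad d(x^*,x^{**})\lesssim\|\delta\|. \tag{A.11}$$
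For $v\in\mathbb S_m$, the two sets of score equations and the first condition in (A.10) give
$$\bar{\mathcal I}\{\delta,(\tilde a,v)\}=(P_1-P)\Big\{\tilde a^\top\partial_\theta N(x^{**})-\int v\lambda^{**}\zeta_{x^{**}}\Big\}.$$
We replace $x^{**}$ by $x^*$ on the right, using
$$\lambda^{**}\zeta_{x^{**}}-\lambda^*\zeta_{x^*}=(\lambda^{**}-\bar\lambda)\zeta_{x^{**}}-(\lambda^*-\bar\lambda)\zeta_{x^*}+\bar\lambda(\zeta_{x^{**}}-\zeta_{x^*}).$$
The functional $P_1-P$ is $o(1)$ on functions bounded by a given envelope. So (A.11), the Cauchy–Schwarz inequality, and (A.10) yield
$$\bar{\mathcal I}\{\delta,(\tilde a,v)\}=\nu\Big\{\tilde a^\top\partial_\theta N(x^*)-\int v\lambda^*\zeta_{x^*}\Big\}+o\big(\|\delta\|\,\|(\tilde a,v)\|\big). \tag{A.12}$$

As functions of $V$, $\partial_\theta N$ and $E_x\{Z(t)\mid O\}$ are tame, uniformly in $t$. The variation norms of $\partial_\theta N(x)$ and $\zeta_x(t)$ are therefore bounded by an envelope. Those of their differences at $x$ and $\tilde x$ are bounded by an envelope times $d(x,\tilde x)$.

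First take $(\tilde a,v)=\delta$. By (A.8) and $\lambda^*\le(1+|\delta_\eta|)\bar\lambda$, we get $\|\delta\|^2\lesssim\kappa^2(\|\delta\|+\|\delta\|^2)$. Thus $\|\delta\|\lesssim\kappa^2$.

Next take $(\tilde a,v)=(a,v_m)$, where the $v_m\in\mathbb S_m$ are uniformly bounded and tend to $h$ in $L^1$. Then $\int(v_m-h)^2\lambda\to0$ uniformly along the segment. Since $\mathcal L_{x_0}(a,h)=(\mathbf e,0)$, the left side of (A.12) is $\beta^{**}-\beta^*+o(\kappa^2)$. By (A.8) and $\|v_m\lambda^*-h\lambda_0\|_1\to0$, the right side is $\nu\{\tilde\ell-\Delta h(V)\}+o(\kappa^2)$. Therefore
$$|\beta^{**}-\beta^*|\ge\{K_1-o(1)\}(4m+2Q)^{-(2s+2)}.$$
Both laws have the same $\beta$, so one of the two biases is at least half of this. ∎

### Proof of Theorem 2

For the dithered sieve, let $A$ multiply the coefficient of $\phi_{jk}$ by $A_k=\min\{1,(2-k/p)_+\}$. Thus $A_k=1/(1+\sigma_k^2)$ for $k<2p$.

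**Lemma 4.** *If $c$ is bounded in each $C^s(I_j)$, then $|\langle\mathcal J(1-A)z,\,cAz\rangle|\lesssim p^{-2}\|z\|_2^2$.*

**Proof.** By (A.4), $\|A\mathcal J-\mathcal JA\|\lesssim p^{-2}$. Write $c=\sum_ic_i$, with $c_i\in\mathcal P_{2^i}$ and $\|c_i\|_\infty\lesssim2^{-is}$. When the degrees are grouped in blocks of length $2^i$, multiplication by $c_i$ is block tridiagonal. On two adjacent blocks, $A$ is a scalar plus $O(2^i/p)$. Hence
$$\|Ac-cA\|\lesssim\sum_i2^{i(1-s)}/p\lesssim p^{-1}.$$

Let $\|z\|_2=1$ and $\bar A=1-A$. The projection $z_0$ of $z$ on $\mathcal P_{\lfloor p/2\rfloor}$ satisfies $\bar Az_0=0$, and $cz_0$ is within $O(p^{-1})$ of $\mathcal P_{p-1}$. Since $\mathcal J\bar Az$ is orthogonal to $\mathcal P_{p-1}$ and has norm $O(p^{-1})$, the contribution of $z_0$ is $O(p^{-2})$. We may thus assume $z_0=0$.

For $u,v\perp\mathcal P_{\lfloor p/2\rfloor}$ of norm at most one,
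$$\langle\mathcal Ju,cv\rangle+\langle u,c\mathcal Jv\rangle=-\langle\mathcal Ju,c'\mathcal Jv\rangle=O(p^{-2}).$$
In particular, $\langle\mathcal J\bar Az,c\bar Az\rangle=O(p^{-2})$. Up to errors $O(p^{-2})$, we also have
$$\langle\mathcal J\bar Az,cz\rangle=\langle\mathcal Jz,\bar Acz\rangle=\langle\mathcal Jz,c\bar Az\rangle=-\langle cz,\mathcal J\bar Az\rangle.$$
So this quantity is $O(p^{-2})$ as well. Subtracting the two completes the proof. ∎

We now treat the two sieves together, uniformly over $x\in\mathcal X$, with $P=P_x$. For the polynomial sieve, set $\sigma_k=0$ and let $A$ be the projection on $\mathcal P_p$. A quantity is *negligible* if it is smaller than every power of $1/p$.

Let $l=\lfloor p/4\rfloor$. Choose a polynomial $\eta_l$ of degree at most $l$ with $\|\eta-\eta_l\|_\infty\lesssim p^{-s}$ and $\|\eta_l'\|_\infty\lesssim1$. To obtain one, extend $\eta$ to $[-1,2]$, take Jackson approximants there, and apply Bernstein's inequality to their dyadic differences.

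*Step 1: averaging out the noise.* The $R_{jk}$ have common period $2^{-3p}$ and are independent symmetric signs over each period. Consider the integral of a bounded function with this period against a function whose variation norm is polynomial in $p$. Replacing the periodic function by its mean makes a negligible error.

For $v=\sum\gamma_{jk}(\phi_{jk}+\sigma_kR_{jk})$, it follows that $\|v\|_2^2\asymp\sum(1+\sigma_k^2)\gamma_{jk}^2$. Since $|\phi_{jk}|\lesssim\sqrt{k+1}$, we get $\|v\|_\infty\lesssim p\|v\|_2$. Both sieves are therefore regular.

Now let $\gamma_{jk}$ be the coefficients of $\eta^*$, and put
$$\bar\eta=\sum\gamma_{jk}\phi_{jk}+\sum\log\cosh(\sigma_k\gamma_{jk}),\qquad\bar\lambda=e^{\bar\eta},\qquad\bar x=(\theta^*,\bar\lambda),\qquad\xi=\bar\eta-\eta_l.$$
Lemma 3 gives
$$\sum\sigma_k^2\gamma_{jk}^2\lesssim p^{-2s},\qquad \|\xi\|_2+d(\bar x,x)\lesssim p^{-s},\qquad \|\xi\|_\infty\to0.$$
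Moreover,
$$\lambda^*=\bar\lambda\prod\{1+\tanh(\sigma_k\gamma_{jk})R_{jk}\}.$$
The product has mean one, so $\|\Lambda^*-\bar\Lambda\|_\infty$ is negligible. We may therefore evaluate $\partial_\theta N$ and $\zeta$ at $\bar x$ in place of $x^*$.

Put $\bar y=P\zeta_{\bar x}$, $\rho=w-\bar\lambda\bar y$, and $\bar w=\int\bar\lambda\bar y\asymp1$. Then $\|\rho\|_2\lesssim p^{-s}$. Up to negligible errors, the score equations are
$$P\partial_\theta N(\bar x)=0,\qquad\langle\rho,\phi_{jk}\rangle=\bar w\,\sigma_k\tanh(\sigma_k\gamma_{jk}). \tag{A.13}$$

Let $z=\rho/\bar w+\xi$ and
$$\rho^\circ=\bar w(1-A)z=\rho+\bar w(\xi-Az).$$
For the degrees in the sieve, (A.13) shows that $Az-\xi$ has coefficients $A_k\sigma_k\{\tanh(\sigma_k\gamma_{jk})-\sigma_k\gamma_{jk}\}$, up to negligible errors. Its other coefficients vanish. Hence
$$\|z\|_2\lesssim p^{-s},\qquad\|Az-\xi\|_2\lesssim p^{-3s}, \tag{A.14}$$
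and the projections of $\rho$ and $Az-\xi$ on $\mathcal P_p$ are negligible.

*Step 2: the cumulative hazard gains one order.* Expansion in $(\theta,\lambda)$ about $x$ gives
$$P\dot\ell_{\bar x}(a,v)=\mathcal I_{P,x}\{(\theta-\theta^*,1-\bar\lambda/\lambda),(a,v)\}+O(p^{-2s})(|a|+\|v\|_\infty).$$
Take $(a,v)=\mathcal L_x^{-1}(a_0,f)$ with $|a_0|+\|f\|_\infty+\|f'\|_2\lesssim1$. The equation $\mathcal L^{(2)}(a,v)=f$ shows that $\|v'\|_2\lesssim1$.

The left side is $\langle\rho,v\rangle$ up to a negligible error, and is therefore $O(p^{-s-1})$. The first term on the right is $a_0^\top(\theta-\theta^*)+\int f(\lambda-\bar\lambda)$. We may take $f=0$, or $f=1_{[0,t_j)}$, or $f(t)=\int_t^1u$ with $\|u\|_2=1$. These choices give
$$|\theta^*-\theta|+\max_{j\le J+1}|(\Lambda-\bar\Lambda)(t_j)|+\|\Lambda-\bar\Lambda\|_2\lesssim p^{-s-1}. \tag{A.15}$$

*Step 3: an identity for the bias.* Fix a unit vector $\mathbf e$, and let $f=\tilde\ell_{\bar x}$ and $\bar h=h_{\bar x}$. By (A.13), $Pf=\langle\rho,\bar h\rangle$ up to a negligible error.

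Expand (A.3) along the straight line from $\bar x$ to $x$. Its value at $\bar x$ is zero, and its derivative there is $\mathbf e^\top(\theta-\theta^*)$ by (A.6). The density and atoms of $\mu_f$ are bounded by an envelope. So (A.1) and (A.15) bound the second derivative by $O(p^{-2s-2})$.

Since $\bar h$ is Lipschitz, (A.14) gives $\langle\rho-\rho^\circ,\bar h\rangle=O(p^{-3s-1})$. Put $\Upsilon=\mathcal J\rho^\circ$. Integration by parts now yields
$$\mathbf e^\top(\theta^*-\theta)=\langle\Upsilon,\ \bar h_0+\bar\lambda\bar h_1\rangle+O(p^{-2s-2}). \tag{A.16}$$
Here $\Upsilon\perp\mathcal P_{p-1}$, $\|\Upsilon\|_2\lesssim p^{-s-1}$, and $\|\Upsilon\|_\infty^2\le2\|\Upsilon\|_2\|\rho^\circ\|_2\lesssim p^{-2s-1}$.

*Step 4: the leading term.* The derivative of a nonrandom tame function at $\bar x$ is within $O(p^{-s})$, in $L^2$, of its derivative at $x$. The latter is piecewise $C^s$. Hence $\bar h_0$ and $\bar h_1$ are within $O(p^{-s-1})$ of $\mathcal P_l$ in $L^2$.

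Similarly, $(e^{\eta_l})'=\eta_l'e^{\eta_l}$ is uniformly within $O(p^{-s})$ of $\mathcal P_{2l-1}$. So $e^{\eta_l}$ is uniformly within $O(p^{-s-1})$ of $\mathcal P_{2l}$. As $3l<p$, it follows that
$$\langle\Upsilon,\bar h_0+e^{\eta_l}\bar h_1\rangle=O(p^{-2s-2}).$$

Next, $\bar\lambda=e^{\eta_l}+\lambda\xi+O(\xi^2+p^{-s}|\xi|)$. The last term contributes $O(p^{-3s-1/2})$ to (A.16), which is $O(p^{-2s-2})$ because $s\ge3/2$. In the remaining term, replacing $\bar h_1$ by its value $h_1$ at $x$ costs $O(p^{-3s-1})$. With $c=\lambda h_1$, we obtain
$$\mathbf e^\top(\theta^*-\theta)=\langle\mathcal J\rho^\circ,c\xi\rangle+O(p^{-2s-2}). \tag{A.17}$$

The right side is $O(p^{-2s-1})$, which is the upper bound in (ii). For the dithered sieve, (A.14) shows that the inner product equals $\bar w\langle\mathcal J(1-A)z,cAz\rangle+O(p^{-4s-1})$. Lemma 4 now proves (i).

*Step 5: sharpness for polynomials.* Let $\eta_0$, $w_0$, and $c_0=\lambda_0h_1$ correspond to the point in Lemma 2. Let $u\in[-1,1]$ be the affine coordinate on $I_J$. Put $\chi=(1-u^2)^{N_0}$ on $I_J$ and $\chi=0$ elsewhere, where $N_0=\lceil s\rceil+2$.

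We have $(1-u^2)^{1/4}|\phi_{Jk}|\lesssim1$ (Szegő (1975, Theorem 7.3.3)). Repeated use of Bernstein's inequality gives $(1-u^2)^{j+1}|\phi_{Jk}^{(j)}|\lesssim k^j$. Hence $\|\chi\phi_{Jk}\|_\infty\lesssim1$ and $\|\chi\phi_{Jk}\|_{C^s}\lesssim k^s$.

For a fixed integer $i>4N_0$, let
$$f_1=\chi\phi_{J,p-2N_0}\in\mathcal P_p,\qquad f_2=\chi\phi_{J,p-2N_0+i}\perp\mathcal P_p,$$
and put $\eta=\eta_0+\varepsilon p^{-s}(f_1+f_2/w_0)$. For small fixed $\varepsilon$, this lies in $\mathcal H_{L_0}$. We may choose $\eta_l$ within $o(p^{-s})$ of the smooth function $\eta_0$.

By (A.15) and $\|\lambda-\bar\lambda\|_2\lesssim p^{-s}$, we have $\|\Lambda-\bar\Lambda\|_\infty=o(p^{-s})$, and so $\bar y=y+o(p^{-s})$. Thus, in $L^2$,
$$\rho=w_0(\eta-\eta^*)+o(p^{-s})=\varepsilon p^{-s}f_2+w_0(\varepsilon p^{-s}f_1-\xi)+o(p^{-s}).$$
Take the inner product with $\varepsilon p^{-s}f_1-\xi\in\mathcal P_p$, which is orthogonal to both $\rho$ and $f_2$. This shows that $\xi=\varepsilon p^{-s}f_1+o(p^{-s})$ and $\rho^\circ=\rho=\varepsilon p^{-s}f_2+o(p^{-s})$. By (A.17),
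$$\beta^*-\beta=\varepsilon^2p^{-2s}\langle\mathcal Jf_2,c_0f_1\rangle+o(p^{-2s-1}).$$

Let $\mathsf U$ shift the Legendre degree up by one. On degrees within a fixed distance of $p$, multiplication by $u$ tends to $(\mathsf U+\mathsf U^{-1})/2$, by the three-term recurrence. By (A.4), $p\mathcal J$ tends to $|I_J|(\mathsf U-\mathsf U^{-1})/4$. Approximating $c_0$ uniformly by polynomials, we find
$$p\langle\mathcal Jf_2,c_0f_1\rangle\to-\frac{|I_J|}{2\pi}\int_0^\pi(\chi^2c_0)(\cos\varphi)\sin\varphi\,\sin(i\varphi)\,d\varphi.$$
Suppose this limit vanished for every $i>4N_0$. Then $\chi^2c_0$ would be a polynomial of degree less than $4N_0$ with zeros of order $2N_0$ at both endpoints. It would be identically zero, contrary to Lemma 2. Some $i$ therefore gives a nonzero limit, which proves (ii). ∎

### Proof of Theorem 3

Let $P=P_x$, and let $\mathbb P_n$ be the empirical measure. All bounds below are uniform over $x\in\mathcal X$. We use the following maximal inequality. If a class has a square-integrable envelope and $L^2$ bracketing numbers at most $(K/\epsilon)^{Kk}$, then $E\sup|\mathbb P_nf-Pf|\lesssim\sqrt{k/n}$ (van der Vaart and Wellner (1996, Theorem 2.14.2)).

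The log likelihood is Lipschitz, up to an envelope, on a bounded subset of a normed space of dimension at most $m+Q$. Hence $\sup|(\mathbb P_n-P)\ell|=O_p(\sqrt{m/n})$. The target is feasible for large $m$, so the divergence at $\hat x$ tends to zero in probability. The proof of Lemma 3 then gives $d(\hat x,x)=o_p(1)$.

The same inequality, with $k$ fixed, shows that the empirical versions of $i_{\theta\theta}$, $y$, $r$, and $\Gamma$ at $x$ have uniform errors $O_p(n^{-1/2})$. They are also $d$-Lipschitz, with constant $O_p(1)$.

Let $\delta=(\hat\theta-\theta^*,\hat\eta-\eta^*)$, and let $\hat{\mathcal I}$ be the average of $\mathcal I_{\mathbb P_n,\cdot}$ along the segment from $x^*$ to $\hat x$. With probability tending to one, $\hat{\mathcal I}$ is coercive on $\mathbb R^Q\times L^2$. Since $\hat x$ is a maximizer over a convex set, $\mathbb P_n\dot\ell_{\hat x}(\delta)\ge0$. Therefore
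$$\|\delta\|_2^2\lesssim\hat{\mathcal I}(\delta,\delta)\le(\mathbb P_n-P)\dot\ell_{x^*}(\delta)=O_p(\sqrt{m/n})\,\|\delta\|_2.$$
The last bound follows by summing variances over an orthonormal basis. By R2, $\|\hat\eta-\eta^*\|_\infty=O_p(\sqrt{m^3/n})=o_p(1)$. So, with probability tending to one, $\hat x$ is interior and solves the score equations.

Fix $\mathbf e$. By R1, there is $v_m\in\mathbb S_m$ with $\|v_m-h_x\|_\infty\lesssim1/m$, and Lemma 3 gives $d(x^*,x)\lesssim1/m$. The score equations give
$$\hat{\mathcal I}\{\delta,(a_x,v_m)\}=(\mathbb P_n-P)\dot\ell_{x^*}(a_x,v_m).$$
The left side is
$$\mathbf e^\top(\hat\theta-\theta^*)+O_p(m^{-1}+\sqrt{m/n})\,\|\delta\|_2=\mathbf e^\top(\hat\theta-\theta^*)+o_p(n^{-1/2}).$$
The right side is $\mathbb P_n\tilde\ell_x+o_p(n^{-1/2})$, because $\dot\ell_{x^*}(a_x,v_m)-\tilde\ell_x\to0$ in $L^2(P)$. ∎
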